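# Active Learning from the Disagreement Graph Alone: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The disagreement graph of a hypothesis set records, for each pair of hypotheses, the probability that they differ. We ask when this pairwise information by itself guarantees label-efficient learning. For graphs that resemble a $d$-dimensional Euclidean ball, we prove a phase transition at a universal constant $C^*$, with $\sqrt2\le C^*<2.62$. If the graph matches the ball up to a fixed factor $C<C^*$, then $O((d+\log\log\frac1\epsilon)\log\frac1\epsilon)$ labels suffice, whatever the hypotheses and the input distribution. This is optimal up to the iterated logarithm, and it holds even when the disagreement coefficient is exponential in $d$. For every $C>C^*$, some such problems require $2^{\Omega(d)}$ labels. The upper bound is attained by a noise-tolerant algorithm that walks along the edges of the graph, and we give related upper and lower bounds for arbitrary graphs. Finally, for any finite $C$, almost every target has label complexity $(1+o(1))\,d\log_2\frac1\epsilon$.

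## 1. Introduction

Labels are the scarce resource in most applications of supervised learning. An active learner economizes on them by choosing which incoming points to have labeled. The savings can be exponential or nil, depending on the hypothesis set and the input distribution. One would like to tell these cases apart before paying for any label, from statistics that are as simple as possible.

For passive learning under a fixed distribution, pairwise statistics are enough. The probability that two hypotheses disagree defines a metric, whose covering numbers control the sample complexity (Benedek and Itai, 1991; Bshouty et al., 2009). For active learning, this metric gives a lower bound that is logarithmic in the covering number (Kulkarni et al., 1993). Comparing all pairs in a local cover gives an upper bound, but one that is exponential in the dimension.

Better upper bounds rely on the joint behavior of many hypotheses. Examples are the disagreement coefficient (Hanneke, 2007), which governs CAL (Cohn et al., 1994) and IWAL (Beygelzimer et al., 2009), its refinement by Zhang and Chaudhuri (2014), the splitting index (Dasgupta, 2005), and the star number (Hanneke and Yang, 2015). The optimal rate $d\log\frac1\epsilon$ is known for linear separators under uniform and log-concave distributions (Freund et al., 1997; Balcan and Long, 2013), by arguments that use the shape of the boundaries and of the distribution. For smooth problems with $d$ parameters, the limiting disagreement coefficient is $O(d)$ (Friedman, 2009; Mahalanabis, 2011), which gives roughly $d^2$ labels per halving of the error.

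Cortes et al. (2019) called the collection of pairwise disagreements the *disagreement graph*. They observed that it can be estimated without labels, and suggested that a favorable graph should make active learning easy. Their algorithm IWAL-D uses the graph to improve constants in the guarantees of IWAL, but its label bound remains proportional to the disagreement coefficient. This leaves open whether the graph can take the place of that coefficient.

We show that it can, provided that it is known accurately enough. Our main result concerns problems whose graph is within a factor $C$ of a Euclidean ball, which is the graph of a basic family of linear classifiers. As $C$ crosses a universal constant $C^*\ge\sqrt2$, the worst-case label complexity jumps from linear to exponential in the dimension. Below $C^*$, every such problem is as easy as the linear one, up to a constant factor. Above $C^*$, no algorithm has a polynomial guarantee. We also show that the difficulty above the threshold is transient for almost every target: asymptotically, each label yields one full bit of precision.

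Section 2 sets up the problem, and Section 3 explains why existing guarantees do not apply. Section 4 presents our algorithm, and Section 5 treats arbitrary graphs. Section 6 establishes the threshold, and Section 7 gives the exact rate for typical targets. All proofs are in Appendix A.

## 2. Preliminaries

In this section, we fix the learning scenario and define the guarantee that a graph provides.

Examples $(x,y)\in\mathcal X\times\{0,1\}$ are drawn i.i.d., and $\mu$ is the distribution of $x$. The error of a classifier is $R(h)=\mathbb P[h(x)\ne y]$. We assume that the hypothesis set $\mathcal H$ has a best element $h^*$, and write $R^*=R(h^*)$. The learner observes an unlimited stream of points and may request the label of the current one. It knows $\mathcal H$ and $\mu$, although the algorithm of Section 4 uses $\mu$ only through the graph.

Let $\mathrm{DIS}(h,h')=\{x:h(x)\ne h'(x)\}$ and $\mathcal L(h,h')=\mu(\mathrm{DIS}(h,h'))$. The disagreement graph is the pseudometric space $(\mathcal H,\mathcal L)$. Closed balls are denoted by $B(c,r)$. The *doubling dimension* of a space is the least $D$ such that each ball is covered by $2^D$ balls of half the radius.

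**Definition 1.** Let $(M,\rho)$ be a bounded metric space. A *$C$-realization* of $M$ consists of a distribution $\mu$, classifiers $(h_u)_{u\in M}$ and a scale $\lambda>0$ such that
$$\lambda\rho(u,v)\le\mathcal L(h_u,h_v)\le C\lambda\rho(u,v)\qquad\text{for all }u,v\in M.$$
Its label complexity at accuracy $\epsilon$ is the least label budget with which some learner, for every noise-free target $h_u$, returns a classifier of error at most $\lambda\epsilon$ with probability at least $2/3$. We denote by $\Lambda(M,C,\epsilon)$ the supremum of this quantity over all $C$-realizations.

Thus $\Lambda(M,C,\epsilon)$ is the best guarantee available when the graph is known to match $M$ up to a factor $C$ and nothing else is assumed. Our main example is the Euclidean unit ball $\mathbb B^d$. The linear classifiers $h_u(a,t)=1\{\langle a,u\rangle>t\}$, with $(a,t)$ uniform on $\mathbb S^{d-1}\times[-1,1]$, form a $1$-realization of it.

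**Definition 2.** Classifiers $g_1,\dots,g_N$ form a *star* if there is a classifier $c$, the center, whose *legs* $\mathrm{DIS}(g_i,c)$ are pairwise disjoint. The *defect* of $g_1,\dots,g_N$ is the probability that each of the two labels is predicted by at least two of them.

Setting all the $g_i$ to zero on the event that defines the defect turns them into a star.

We will build realizations through the standard link between $L_1$ metrics and cuts (Deza and Laurent, 1997). Suppose that $F$ maps $M$ to uniformly bounded functions on a finite measure space, with $\rho(u,v)\le\|F(u)-F(v)\|_1\le C\rho(u,v)$. Then the classifiers
$$h_u(x,t)=1\{F(u)(x)>t\},\tag{1}$$
with $t$ uniform on an interval containing all values, form a $C$-realization once the measure is normalized. If at each $x$ all but at most one of the values $F(u_i)(x)$ coincide, then the $h_{u_i}$ form a star.

## 3. Background on Disagreement-Based Guarantees

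Here, we show that existing guarantees can be exponential on a nearly Euclidean graph.

For the zero-one loss, the disagreement coefficient is
$$\theta=\sup_{r>0}\frac1r\,\mu\Big(\bigcup_{h\in B(h^*,r)}\mathrm{DIS}(h,h^*)\Big).$$
Cortes et al. (2019) bound the probability that IWAL requests the $t$-th label by $4\theta(R^*+2\Delta_{t-1})$, where $\Delta_t$ is a confidence width. For IWAL-D, the coefficient of $\Delta_{t-1}$ inside the parentheses improves from $2$ to a number between $1$ and $2$.

Start from the linear realization of $\mathbb B^d$, and fix $\alpha>0$. Choose $N=2^{\Omega(d)}$ unit vectors $v_i$ at mutual distances greater than $1$. Add $N$ new intervals to the input space, each of mass $\alpha\lambda/2$, and renormalize. On the $i$-th interval, let $h_u$ equal $1$ on the initial fraction $(1-2|u-v_i|)_+$ and $0$ on the rest.

By inequality (2) in the appendix, this is a $(1+\alpha)$-realization. Yet $\theta\ge\alpha N/(2+2\alpha)$ for the target $h_0$. The bound of Zhang and Chaudhuri (2014) may ignore a small fraction of each disagreement, but it too is exponential once $\alpha=1/10$.

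## 4. Active Learning by Walking on the Disagreement Graph

In this section, we describe an algorithm that requests labels on one edge of the graph at a time. It succeeds whenever there is no large approximate star.

**Definition 3.** Let $s\ge4$ be an integer and $0<\gamma\le1/8$. The set $\mathcal H$ is *$(s,\gamma)$-star-free at scale $r$* if any $s$ hypotheses with pairwise disagreements in $[r/8,2r]$ have defect greater than $\gamma r$.

Algorithm 1 receives a hypothesis $c$ within distance $r$ of $h^*$ and tries to halve this distance. It repeatedly moves along a long edge to a surviving hypothesis, requests labels where the two endpoints differ, and prunes. It uses a confidence level $\delta$ and the parameters
$$T=2s\lceil2/\gamma\rceil,\qquad A=10T^2/\gamma,\qquad\tau=r/A.$$

**Algorithm 1** WALK$(c,r)$

1. Let $V$ be a maximal subset of $B(c,r)$ that contains $c$ and has all pairwise disagreements greater than $\tau$.
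2. Set $h_1=c$ and $n=\lceil3A\ln(T|V|/\delta)\rceil$.
3. For $j=1,\dots,T$:
   - If $\mathcal L(h,h_j)\le r/4$ for all $h\in V$, return $h_j$.
   - Choose any $h_{j+1}\in V$ with $\mathcal L(h_j,h_{j+1})>r/4$.
   - Request the labels of the next $n$ points that fall in $\mathrm{DIS}(h_j,h_{j+1})$.
   - Delete from $V$ each hypothesis with more than $4\tau n/\mathcal L(h_j,h_{j+1})$ mistakes on these points.
4. Return $c$.

**Lemma 1.** *Suppose that $\mathcal H$ is $(s,\gamma)$-star-free at scale $r$, that $\mathcal L(c,h^*)\le r$, and that $R^*\le r/A$. Then, with probability at least $1-\delta$, WALK$(c,r)$ returns a hypothesis within distance $r/2$ of $h^*$.*

Once a point lies in the disagreement region of a traversed edge, later hypotheses tend to label it correctly. The predictions at a point therefore either switch once, to the correct label, or deviate for a single step. Switches have total mass at most $r$, so a long walk contains an approximate star. A related dichotomy between thresholds and stars appears in the study of the eluder dimension by Li et al. (2022). Isolating the disagreement regions of distant surviving pairs is also an ingredient of the algorithm of Hanneke (2025).

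**Theorem 1.** *Let $\mathcal H$ have diameter at most $r_0>\epsilon$ and doubling dimension $D$, and let it be $(s,\gamma)$-star-free at all scales $r>\epsilon$. Set $m=\lceil\log_2(r_0/\epsilon)\rceil$. Starting from any $c_0\in\mathcal H$, let $c_{i+1}=\mathrm{WALK}(c_i,2^{-i}r_0)$, run with confidence level $\delta/m$. Then, with probability at least $1-\delta$,*
$$R(c_m)\le(3A+1)R^*+\epsilon .$$
*The number of labels requested is at most $(s/\gamma)^{O(1)}\big(D+\log(2m/\delta)\big)\,m$.*

The algorithm does not need to know $R^*$. At scale $r$, it waits for at most $4/r$ points per label in expectation.

## 5. Guarantees for Arbitrary Disagreement Graphs

In this section, we show that stars are the only obstruction to a guarantee based on the graph. That they are an obstruction is classical (see Dasgupta, 2005; Hanneke and Yang, 2015).

**Lemma 2.** *If $g_1,\dots,g_N$ form a star with pairwise disagreements greater than $2\epsilon$, then learning every target $g_i$ to error $\epsilon$ with probability $2/3$ requires at least $2N/3-1$ labels.*

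The walk only produces approximate stars, which need not be hard to learn. The next lemma makes them exact at a small cost in distortion.

**Lemma 3.** *Fix a $C$-realization of $M$ with scale $\lambda$, and points $u_1,\dots,u_N$ at mutual distances at least $2b$. Suppose that some star $g_1,\dots,g_N$ satisfies $\mathcal L(h_{u_i},g_i)\le\alpha b\lambda$ for all $i$. Then $M$ has a $(C+2\alpha)$-realization in which $u_1,\dots,u_N$ index a star.*

Let $S(M,C,\epsilon)$ be the largest number of points, at mutual distances greater than $\epsilon$, that index a star in some $C$-realization of $M$.

**Theorem 2.** *Let $M$ have doubling dimension $D$. Let $0<\alpha\le1$, $0<\epsilon<\operatorname{diam}M$, and $m=\lceil\log_2(C\operatorname{diam}M/\epsilon)\rceil$. Then*
$$\tfrac23S(M,C,2\epsilon)-1\ \le\ \Lambda(M,C,\epsilon)\ \le\ \Big(\tfrac{2C}{\alpha}\,S\big(M,C+\alpha,\tfrac{\epsilon}{8C}\big)\Big)^{O(1)}(D+\log2m)\,m .$$

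Lemma 3 also shows that coarse knowledge of a graph is of little use. Take any $N$ points within distance $r$ of a point $u_0$ and at distance at least $r$ from one another. With $g_i=h_{u_0}$, the lemma turns a $C$-realization into a $5C$-realization in which these points index a star.

## 6. A Sharp Threshold for Euclidean Disagreement Graphs

In this section, we state our main result. Let $C_n$ be the infimum of all $C$ such that $\mathbb B^n$ has a $C$-realization in which the basis vectors $e_1,\dots,e_n$ index a star. Restricting a realization to a subspace shows that $C_n$ is non-decreasing. We define
$$C^*=\lim_{n\to\infty}C_n .$$

**Lemma 4.** $\sqrt2\le C^*\le\sqrt{4+2\sqrt2}<2.62$.

The lower bound has a simple reason. In a large star with equal legs, no classifier can be much farther from one leaf than from a typical leaf. In the ball, $-e_1$ is farther from $e_1$ than from all other basis vectors by a factor of $\sqrt2$. Thus the graph rules out a star through its distances to a hypothesis *outside* the star.

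The definition of $C^*$ involves only exact stars on orthonormal vectors. To obtain an algorithmic guarantee, we must exclude approximate stars of every shape, location and scale.

**Lemma 5.** *For every $C<C^*$ there are $s$ and $\gamma$ such that, for all $d$, every $C$-realization of $\mathbb B^d$ is $(s,\gamma)$-star-free at all scales.*

In the other direction, a star on a basis has only $d$ leaves, which is no obstacle to learning with $O(d)$ labels. To obtain exponentially many, we bend the ball so that nearly orthogonal vectors become orthogonal.

**Lemma 6.** *For every $\alpha\in(0,1)$ there is $\eta\in(0,\frac14]$ with the following property. If $v_1,\dots,v_N\in\mathbb R^d$ are unit vectors with $|\langle v_i,v_j\rangle|\le\eta$ for $i\ne j$, then there is a map $\Phi:\mathbb B^d\to\mathbb R^{N+d}$ with $\Phi(0)=0$, $\Phi(v_i)=e_i$, and*
$$(1-\alpha)|u-u'|\le|\Phi(u)-\Phi(u')|\le(1+\alpha)|u-u'|\qquad\text{for all }u,u'\in\mathbb B^d.$$

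The proof applies a slow logarithmic spiral along all the $v_i$ at once. The planar spiral is a known tool, used by Mahabadi et al. (2018) to extend near-isometries of the line. What matters here is that $\eta$ depends on neither $N$ nor $d$.

**Theorem 3.** *The following holds for all $d$.*

1. *If $1\le C<C^*$, then for all $\epsilon\le1/4$,*
$$d\log_2\tfrac1{2\epsilon}-1\ \le\ \Lambda(\mathbb B^d,C,\epsilon)\ \le\ O_C\Big(\big(d+\log\log\tfrac1\epsilon\big)\log\tfrac1\epsilon\Big).$$
*With this number of labels and arbitrary label noise, the algorithm of Theorem 1 has error at most $O_C(R^*)+\lambda\epsilon$ with probability at least $2/3$.*

2. *If $C>C^*$, then there is $a_C>0$, depending only on $C$, such that*
$$\Lambda(\mathbb B^d,C,\tfrac12)\ \ge\ \tfrac23\lfloor e^{a_Cd}\rfloor-1 .$$

The first part covers the example of Section 3 whenever $\alpha<\sqrt2-1$. Since star-freeness passes to subsets, its upper bound also holds for any subset of the hypotheses, with $d$ replaced by the doubling dimension of that subset. For $k$-sparse parameters, this dimension is $O(k\log(ed/k))$.

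The second part shows that a comparison with Euclidean distance up to an unspecified constant cannot by itself give efficient active learning. The hard problems have an exponentially small scale $\lambda$, as they must, since otherwise passive learning would solve them.

The factor in front of $R^*$ cannot be replaced by $1$ for any $C>1$. In the example of Section 3, label the original inputs by fair coins and the added intervals by $h_{v_i}$. The excess error of a classifier is then its disagreement with $h_{v_i}$ on the added intervals, where the $h_{v_i}$ form a star. By the argument of Lemma 2, a small excess error requires $2^{\Omega(d)}$ labels.

## 7. Exact Label Complexity for Typical Targets

In this section, we fix a problem and let the accuracy tend to zero. The threshold then disappears for almost every target. We assume that $h_u(x)$ is jointly measurable in $u$ and $x$.

**Theorem 4.** *Fix a $C$-realization of $\mathbb B^d$ with any finite $C$, and let $\beta\in(0,1)$. There is a learner whose output $\widehat h_n$ with a budget of $n$ labels satisfies, for Lebesgue-almost every noise-free target,*
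$$\lim_{n\to\infty}\mathbb P\big[R(\widehat h_n)\le2^{-(1-\beta)n/d}\big]=1 .$$
*For every learner and almost every target, $\mathbb P\big[R(\widehat h_n)\le2^{-(1+\beta)n/d}\big]\to0$.*

This replaces the roughly $d^2$ labels per halving that follow from Friedman (2009) and Mahalanabis (2011) by exactly $d$, and it assumes no smoothness of the boundaries or of the distribution. Their bounds, on the other hand, hold at every smooth target.

The proof builds on the method of Cheeger and Kleiner (2010), who combine metric differentiation with the monotonicity of cuts. At small scales, it shows that label requests can simulate questions about halfspaces in parameter space. A telescoping argument of the kind used by Lee and Raghavendra (2010) then shows that the simulation errors are summable over scales.

## 8. Conclusion

Pairwise disagreements alone can certify a nearly optimal label complexity. For Euclidean graphs, they do so below a critical distortion and certify nothing better than an exponential bound above it. We have not determined the exact value of $C^*$ or the behavior at $C=C^*$. Our results concern the zero-one loss and count labels only: the algorithms enumerate covers, and the constants of Lemma 5 come from Ramsey's theorem and are large. It also remains open whether most targets admit a non-asymptotic polynomial bound above the threshold.

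## A. Proofs

When we say that $\lambda=1$, we have replaced $\mu$ by the finite measure $\mu/\lambda$ in all disagreements and defects.

### A.1. Proofs for Section 4

**Proof of Lemma 1.** Let $W_j=\mathrm{DIS}(h_j,h_{j+1})$ and $\mathrm{err}_j(h)=\mathbb P[x\in W_j,\ h(x)\ne y]$. Given the past, the number of mistakes of $h$ in step $j$ is binomial with mean $n\,\mathrm{err}_j(h)/\mu(W_j)$, and $\mu(W_j)\le2r$. By the multiplicative Chernoff bounds, a hypothesis with $\mathrm{err}_j(h)\le2\tau$ is deleted with probability at most $e^{-n/(3A)}$. One with $\mathrm{err}_j(h)>8\tau$ is kept with at most the same probability. With probability at least $1-\delta$ neither ever happens, and we assume this from now on.

By maximality, $V$ initially contains some $g$ with $\mathcal L(g,h^*)\le\tau$. Since $R(g)\le2\tau$, it is never deleted. If the algorithm returns inside the loop, then $\mathcal L(h_j,h^*)\le r/4+\tau\le r/2$, as required.

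Suppose instead that all $T$ steps are completed. For $l\ge j+2$, the hypothesis $h_l$ survived step $j$, so
$$\mu\big(W_j\cap\mathrm{DIS}(h_l,h^*)\big)\le8\tau+R^*\le9\tau .$$
The union $Z$ of these sets has mass at most $9\tau T^2/2\le\gamma r/2$.

Take $x\notin Z$ at which the sequence $h_1(x),h_2(x),\dots$ is not constant, and let $j$ be the first index with $x\in W_j$. Then $h_1(x)=\dots=h_j(x)\ne h_{j+1}(x)$, and $h_l(x)=h^*(x)$ for all $l\ge j+2$. There are two cases.

- If $h_1(x)=h^*(x)$, then only $h_{j+1}$ deviates from the others.
- If $h_1(x)\ne h^*(x)$, then the sequence switches exactly once. These points have total mass at most $r$.

Split $h_1,\dots,h_T$ into $\lceil2/\gamma\rceil$ blocks of $2s$ consecutive hypotheses. For some block, the points of the second kind that switch inside it have mass at most $\gamma r/2$. Add them to $Z$ to obtain a set $Z'$ of mass at most $\gamma r$. Outside $Z'$, the block is a star.

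Measure the legs of this star outside $Z'$, and divide the block into $s$ consecutive pairs. In each pair, the two legs have total mass at least $r/4-\gamma r\ge r/8$. Keep the member with the longer leg. The $s$ hypotheses kept have disjoint legs of mass at least $r/16$ and lie in $B(c,r)$, so their pairwise disagreements lie in $[r/8,2r]$. Their defect is at most $\gamma r$, which contradicts star-freeness. ∎

**Proof of Theorem 1.** Write $r_i=2^{-i}r_0$. By Lemma 1 and a union bound, with probability at least $1-\delta$ we have $\mathcal L(c_{i+1},h^*)\le r_{i+1}$ for every $i<m$ with $r_i\ge AR^*$. If this covers all calls, then $\mathcal L(c_m,h^*)\le\epsilon$.

Otherwise, let $i$ be the first index with $r_i<AR^*$. Then $\mathcal L(c_i,h^*)\le r_i$. Every call returns an element of its input ball, so $\mathcal L(c_m,h^*)\le3r_i\le3AR^*$. In both cases, the error bound follows from $R(c_m)\le R^*+\mathcal L(c_m,h^*)$.

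Finally, $B(c,r)$ is covered by $(4A)^D$ balls of radius $\tau/2$, so $|V|\le(4A)^D$. Each call requests at most $Tn$ labels, which gives the stated count. ∎

### A.2. Proofs for Section 5

**Proof of Lemma 2.** Let the budget be $n$. Fix the stream and the learner's coins, and answer its requests with the labels of the center. The requests meet at most $n$ legs. Every target whose leg is not met produces this same run, and the output of the run is within $\epsilon$ of at most one target. The success probability for a uniformly random target is therefore at most $(n+1)/N$. ∎

**Proof of Lemma 3.** Take $\lambda=1$, and let $\psi_i(u)=(1-\rho(u,u_i)/b)_+$. At most one $\psi_i$ is positive at any point, and
$$\sum_i|\psi_i(u)-\psi_i(v)|\le\rho(u,v)/b.\tag{2}$$
This is clear if only one index contributes. If $\psi_i(u)>0$ and $\psi_j(v)>0$ with $i\ne j$, then the sum equals $(2b-\rho(u,u_i)-\rho(v,u_j))/b$, and (2) follows from the triangle inequality.

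Adjoin to $\mathcal X$ atoms $1,\dots,N$, each of mass $\alpha b$. Let $F(u)$ take the value $\psi_i(u)$ at atom $i$, and on $\mathcal X$ let
$$F(u)=h_u+\sum_i\psi_i(u)\,(g_i-h_{u_i}).$$
Put $P=\alpha b\sum_i|\psi_i(u)-\psi_i(v)|$, so that $P\le\alpha\rho(u,v)$. The atoms contribute exactly $P$ to $\|F(u)-F(v)\|_1$, and the contribution of $\mathcal X$ is within $P$ of $\mathcal L(h_u,h_v)$. Hence
$$\rho(u,v)\le\|F(u)-F(v)\|_1\le(C+2\alpha)\rho(u,v).$$
The function $F(u_i)$ equals $g_i$ on $\mathcal X$, and equals the indicator of atom $i$ on the atoms. Construction (1) completes the proof. ∎

**Proof of Theorem 2.** The lower bound follows from Lemma 2.

For the upper bound, let $s=\max\{4,\,S(M,C+\alpha,\epsilon/(8C))+1\}$ and $\gamma=\alpha/(32C)$. Suppose that a $C$-realization fails to be $(s,\gamma)$-star-free at some scale $r>\lambda\epsilon$. The $s$ offending points have mutual distances at least $2b=r/(8C\lambda)>\epsilon/(8C)$. Their classifiers are within $\gamma r=(\alpha/2)b\lambda$ of a star. Lemma 3 makes them a star in a $(C+\alpha)$-realization, which contradicts the choice of $s$.

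The realization has doubling dimension at most $D\lceil\log_22C\rceil$. The result follows from Theorem 1 with accuracy $\lambda\epsilon$ and $r_0=C\lambda\operatorname{diam}M$. ∎

### A.3. Proofs for Section 6

**Proof of Lemma 4.** *Lower bound.* Let $n\ge4$, and take a $C$-realization of $\mathbb B^n$ with $\lambda=1$ in which the $h_{e_i}$ form a star. Denote its center by $c$ and its legs by $P_i$. We may assume that $P_1$ has the least mass. Let $G=\mathrm{DIS}(h_{-e_1},c)$. For every $j$,
$$\mathcal L(h_{-e_1},h_{e_j})=\mu(G)+\mu(P_j)-2\mu(G\cap P_j).$$
Taking $j=1$ gives $\mu(G)+\mu(P_1)\ge2$. The legs are disjoint, so some $j\ne1$ has $\mu(G\cap P_j)\le\mu(G)/(n-1)$. For this $j$,
$$C\sqrt2\ \ge\ \mathcal L(h_{-e_1},h_{e_j})\ \ge\ \Big(1-\frac2{n-1}\Big)\big(\mu(G)+\mu(P_1)\big)\ \ge\ 2\Big(1-\frac2{n-1}\Big).$$
Letting $n\to\infty$ gives $C^*\ge\sqrt2$.

*Upper bound.* For $u\in\mathbb B^n$, write $u_{-i}=u-u_ie_i$, and define
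$$\chi_i(u)=(u_i-|u_{-i}|)_+,\qquad Q(u)=u-\sum_i\chi_i(u)e_i,$$
$$\rho'(u,v)=|Q(u)-Q(v)|+\sum_i|\chi_i(u)-\chi_i(v)|.$$
The triangle inequality gives $\rho'(u,v)\ge|u-v|$.

On the convex cone $U_i=\{u:u_i\ge|u_{-i}|\}$, all $\chi_j$ with $j\ne i$ vanish, and $Q(u)=|u_{-i}|e_i+u_{-i}$. Thus, for $u,v\in U_i$,
$$\rho'(u,v)\le|u_i-v_i|+(1+\sqrt2)\,|u_{-i}-v_{-i}|\le\sqrt{4+2\sqrt2}\;|u-v| .$$
Between points at which all $\chi_i$ vanish, $\rho'$ is the Euclidean distance. Every segment splits into finitely many pieces of these two kinds, so the bound holds for all $u,v$.

Let $F(u)$ consist of the function $a\mapsto\langle a,Q(u)\rangle$ on the sphere and the values $\chi_i(u)$ on $n$ unit atoms. With a suitable multiple of the uniform measure on the sphere, $\|F(u)-F(v)\|_1=\rho'(u,v)$. Since $Q(e_i)=0$ and $\chi_j(e_i)=1\{i=j\}$, construction (1) makes the basis a star. ∎

**Proof of Lemma 5.** Fix $n$ with $C_n>C$, and suppose that the lemma fails. Then for every $s\ge8$ there are a $C$-realization of some $\mathbb B^d$, a scale $r$, and $s$ points whose classifiers have pairwise disagreements in $[r/8,2r]$ and defect at most $r/s$. Take $\lambda=1$. All asymptotic notation refers to $s\to\infty$ with $C$ and $n$ fixed.

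The Euclidean distances between the points lie in $[r/(8C),2r]$, and their norms lie in an interval of length $2r$. By the pigeonhole principle and Ramsey's theorem, we can keep points $u_1,\dots,u_{n+m}$, with $m\to\infty$, such that for all $i\ne j$,
$$|u_i-u_j|=\sqrt2\,\sigma(1+o(1)),\qquad|u_i|-|u_j|=o(\sigma).$$
Here $\sigma$ is a number with $r/(12C)\le\sigma\le2$.

Let $z$ be the average of the last $m$ points, and let $v_i=(u_i-z)/\sigma$ for $i\le n$. For $i,j\le n<k,l$, polarization gives
$$\langle u_i-u_k,\,u_j-u_l\rangle=\sigma^2\big(1\{i=j\}+1\{k=l\}+o(1)\big).$$
Averaging over $k$ and $l$ yields $\langle v_i,v_j\rangle=1\{i=j\}+o(1)$. Hence there are orthonormal vectors $e'_1,\dots,e'_n$ with $|e'_i-v_i|=o(1)$.

We next check that the ball they span around $z$ nearly fits inside $\mathbb B^d$. We have
$$\frac1m\sum_{k>n}|u_k|^2=|z|^2+\sigma^2(1+o(1)),\qquad|u_i|^2=|z|^2+2\sigma\langle z,v_i\rangle+\sigma^2(1+o(1)).$$
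The two left-hand sides are at most $1$ and differ by $o(\sigma)$. Therefore $\langle z,e'_i\rangle=o(1)$ and $|z|^2+\sigma^2\le1+o(\sigma)$. It follows that $|z+\sigma\sum_iw_ie'_i|\le1+o(\sigma)$, uniformly over $w\in\mathbb B^n$. Dividing by this factor gives a similarity $\Psi:\mathbb B^n\to\mathbb B^d$ with ratio $\sigma(1-o(1))$ and $|\Psi(e_i)-u_i|=o(\sigma)$.

The classifiers $h_{\Psi(w)}$ form a $C$-realization of $\mathbb B^n$ with scale $\sigma(1-o(1))$. The $h_{\Psi(e_i)}$ are within $o(\sigma)+r/s=o(\sigma)$ of a star. Lemma 3 with $b=1/2$ gives $C_n\le C+o(1)$, a contradiction. ∎

**Proof of Lemma 6.** Let $\beta=\sqrt{\alpha/14}$, $t_0=e^{-\pi/(2\beta)}$ and $\eta=\beta^2t_0^2/4$. For $|t|\le1$, define
$$\varphi(t)=\beta\max\{0,\ln(|t|/t_0)\},\qquad p(t)=\big(t\cos\varphi(t),\ t\sin\varphi(t)\big).$$
Then $p(t)=(t,0)$ for $|t|\le t_0$, and $p(1)=(0,1)$. We claim that
$$\big|\,|p(t)-p(t')|^2-(t-t')^2\big|\le\beta^2(t-t')^2.\tag{3}$$
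The upper estimate holds because $|p'|^2\le1+\beta^2$. If $tt'\ge0$, the lower estimate follows from $|p(t)|=|t|$. If $t>0$ and $t'=-t''<0$, then
$$|p(t)-p(t')|^2=(t+t'')^2-2tt''\big(1-\cos(\varphi(t)-\varphi(t''))\big)\ge(t+t'')^2-\beta^2\,tt''\ln^2(t/t'').$$
Since $\sqrt{tt''}\,|\ln(t/t'')|\le|t-t''|$, this proves (3).

Regard $\mathbb R^d$ as the orthogonal complement of $e_1,\dots,e_N$ in $\mathbb R^{N+d}$. With $t_i=\langle u,v_i\rangle$, set
$$\Phi(u)=u+\sum_{i=1}^Nt_i\Big[(\cos\varphi(t_i)-1)\,v_i+\sin\varphi(t_i)\,e_i\Big].$$
Only the indices with $|t_i|>t_0$ contribute, and we call them *active*. Since $\eta\le t_0$, we have $\Phi(v_i)=e_i$, and clearly $\Phi(0)=0$. If $k$ indices are active, then pairing $u$ with the corresponding signed sum of the $v_i$ gives $kt_0\le\sqrt{k+k^2\eta}$. Hence $k\le2/t_0^2$.

Fix $u,u'\in\mathbb B^d$, and let $I$ be the set of indices active for either point. The Gram matrix of $(v_i)_{i\in I}$ is within $|I|\eta\le\beta^2$ of the identity in operator norm. Write $w=u-u'$, $w_i=\langle w,v_i\rangle$, and $(a_i,b_i)=p(t_i)-p(t_i')$, where $t'_i=\langle u',v_i\rangle$. Then
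$$\Phi(u)-\Phi(u')=w+\sum_{i\in I}\big[(a_i-w_i)v_i+b_ie_i\big].$$
Expanding the square gives
$$|\Phi(u)-\Phi(u')|^2=|w|^2+\sum_{i\in I}(a_i^2+b_i^2-w_i^2)+E,\qquad|E|\le\beta^2\sum_{i\in I}(a_i-w_i)^2 .$$
By (3), $|a_i^2+b_i^2-w_i^2|\le\beta^2w_i^2$ and $(a_i-w_i)^2\le6w_i^2$. The bound on the Gram matrix also gives $\sum_{i\in I}w_i^2\le2|w|^2$. So the squared distance is within $14\beta^2|w|^2=\alpha|w|^2$ of $|w|^2$, which implies the lemma. ∎

**Proof of Theorem 3.** *Part 1.* A $C$-realization of $\mathbb B^d$ has doubling dimension $O_C(d)$ and diameter at most $2C\lambda$. The upper bound and the guarantee under noise follow from Lemma 5 and Theorem 1.

The lower bound is the counting argument of Kulkarni et al. (1993). The ball contains at least $(2\epsilon)^{-d}$ points at mutual distances greater than $2\epsilon$. For a fixed stream and fixed coins, a learner with budget $n$ has at most $2^n$ outputs, and each succeeds for at most one of these targets. Thus $2^n\ge\frac23(2\epsilon)^{-d}$.

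*Part 2.* Let $\alpha>0$ be small, and take $\eta$ from Lemma 6. Two random vectors of $\{\pm d^{-1/2}\}^d$ have an inner product exceeding $\eta$ in absolute value with probability at most $2e^{-\eta^2d/2}$. By a union bound, there are $N=\lfloor e^{\eta^2d/4}\rfloor$ vectors $v_i$ as in that lemma. Their mutual distances are greater than $1$.

Choose a $(C^*+\alpha)$-realization $(h_w)$ of $\mathbb B^{N+d}$, with scale $\lambda$, in which the basis indexes a star. The classifiers $h'_u=h_{\Phi(u)/(1+\alpha)}$ form a $(C^*+O(\alpha))$-realization of $\mathbb B^d$ with scale $\lambda(1-\alpha)/(1+\alpha)$. Each $h'_{v_i}$ is within $O(\alpha\lambda)$ of $h_{e_i}$. By Lemma 3 with $b=1/2$, the $v_i$ index an exact star in a $(C^*+O(\alpha))$-realization of $\mathbb B^d$.

The implied constants are absolute, so $\alpha$ can be chosen as a function of $C$ alone to make this a $C$-realization. Lemma 2 completes the proof, with $a_C=\eta^2/4$. ∎

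### A.4. Proof of Theorem 4

Take $\lambda=1$, which changes errors only by a constant factor. Extend $u\mapsto h_u$ to a periodic $C$-Lipschitz family on $\mathbb R^d$: fold each coordinate into $[-1,1]$ with period $4$, and then project onto the ball. We use two published results.

- **Metric differentiation** (Kirchheim, 1994). If $f$ is a Lipschitz map from $\mathbb R^d$ to a metric space, then for almost every $u^*$ there is a seminorm with $\operatorname{dist}(f(u),f(v))=\|u-v\|+o(|u-u^*|+|v-u^*|)$.
- **Injectivity of the cosine transform** (see Schneider, 2014, Section 3.5). A finite even measure $\varsigma$ on $\mathbb S^{d-1}$ is determined by the function $v\mapsto\int|\langle a,v\rangle|\,d\varsigma(a)$.

Call an interior point $u^*$ of the ball *regular* if the first result applies there to $u\mapsto h_u$. At such a point, $|v|\le\|v\|\le C|v|$.

Fix a zoom factor $K\ge2$. Let $\kappa=Cd^2$ and $q=\lceil\log_2(8\kappa K)\rceil$. Choose a positive rational $\xi\le1/(8\kappa K\sqrt d)$, and let $G=\xi\mathbb Z^d\cap2\mathbb B^d$. At a location $z$ and a scale $r$, we use the coordinates $u=z+rv$.

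A *question* is a pair $(G^+,G^-)$ of nonempty subsets of $G$. Its *region* is the set of inputs on which all $h_{z+rg}$ with $g\in G^+$ predict one label and all those with $g\in G^-$ predict the other. Its *weight* is the mass of this region divided by $r$. To ask the question, the learner requests the label of the next point in the region. It discards $\operatorname{conv}G^-$ if the label agrees with $G^+$, and discards $\operatorname{conv}G^+$ otherwise.

A *plan* is a decision tree of questions, of depth at most $dq$, such that at every leaf the undiscarded part of $\mathbb B^d$ has diameter at most $1/(2K)$. Its weight is the least weight of its questions.

**Lemma 7.** *If $u^*$ is regular, then there is $p>0$ such that, for all sufficiently small $r$ and all $z$ with $|z-u^*|\le r$, some plan has weight at least $p$.*

*Proof.* Suppose not. Then there are $r_k\to0$ and $z_k$ with $|z_k-u^*|\le r_k$ along which the weight of every plan tends to zero.

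*Step 1: a limiting measure.* Map each input $x$ to the function $\omega(v)=1\{h_{z_k+r_kv}(x)\ne h_{z_k}(x)\}$ on $\mathbb Q^d$. Let $\nu_k$ be the image of $\mu/r_k$, restricted to the locally compact space $\Omega=\{0,1\}^{\mathbb Q^d}\setminus\{0\}$. The compact open sets $\{\omega(v)=1\}$ cover $\Omega$ and have mass at most $C|v|$. After passing to a subsequence, the $\nu_k$ therefore converge vaguely to a measure $\nu$, and the masses of compact open sets converge. By regularity,
$$\nu\{\omega(v)\ne\omega(w)\}=\|v-w\|\qquad\text{for all }v,w\in\mathbb Q^d.$$

*Step 2: the limit consists of hyperplanes.* A norm is additive along segments. Hence $\nu\{\omega(v)=\omega(w)\ne\omega(y)\}=0$ whenever $v,w,y$ are rational and $y\in[v,w]$. For almost every $\omega$, both level sets are thus nonempty and closed under rational convex combinations. Their real convex hulls are disjoint, because a feasible linear system with rational coefficients has a rational solution. Some hyperplane separates the hulls. Since $\mathbb Q^d$ is dense, this hyperplane is unique and depends continuously on $\omega$, and $\omega$ is constant on each of its open sides.

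Let $\bar\nu$ be the resulting measure on hyperplanes $\{\langle a,\cdot\rangle=t\}$, written as an even measure on pairs $(a,t)\in\mathbb S^{d-1}\times\mathbb R$. A hyperplane that meets a ball of radius $\varepsilon$ strictly separates two vertices of a rational cube of side $O(\varepsilon)$ around that ball. Such hyperplanes therefore have mass $O(\varepsilon)$. It follows that, for all real $v$ and $w$,
$$\bar\nu\{\text{hyperplanes separating }v\text{ from }w\}=\|v-w\|.\tag{4}$$

*Step 3: all offsets occur.* Let $\zeta$ be a smooth, compactly supported, radial probability density, with one-dimensional marginal $\zeta_1$. Apply (4) to the points $y+y'$ and $y+y'+\varepsilon v$, average over $y'\sim\zeta$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$\|v\|=\int|\langle a,v\rangle|\,\zeta_1(t-\langle a,y\rangle)\,d\bar\nu(a,t).$$
By injectivity of the cosine transform, the $a$-marginal $\varsigma$ of the measure $\zeta_1(t-\langle a,y\rangle)\,\bar\nu$ depends on neither $y$ nor $\zeta$. Shrinking the support of $\zeta$ shows that $(a,t)\in\operatorname{supp}\bar\nu$ for every $a\in\operatorname{supp}\varsigma$ and every $t$.

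The support of $\varsigma$ spans $\mathbb R^d$. Choose $a_1,\dots,a_d$ in it with maximal absolute determinant. By Cramer's rule, every element of the support is a combination of these vectors with coefficients in $[-1,1]$. The total mass of $\varsigma$ is at most $\sum_i\|e_i\|\le Cd$. Therefore
$$|v|\le\|v\|\le\kappa\max_j|\langle a_j,v\rangle|.\tag{5}$$

*Step 4: a plan of positive weight.* For $j\le d$ and $t\in[-1,1]$, consider the question $G^\pm=\{g\in G:\pm(\langle a_j,g\rangle-t)>0\}$. All hyperplanes near $(a_j,t)$ strictly separate $G^+$ from $G^-$, so its weight converges to a positive limit. The set $\operatorname{conv}G^\pm$ contains each $v\in\mathbb B^d$ with $\pm(\langle a_j,v\rangle-t)>\xi\sqrt d$, because it contains the grid cell of $v$.

Bisection with these questions reduces an interval of length $\ell$ for $\langle a_j,v\rangle$ to one of length at most $\ell/2+\xi\sqrt d$. After $q$ steps, the length is at most $2^{1-q}+2\xi\sqrt d\le1/(2\kappa K)$. By (5), doing this for each $j$ is a plan. It has finitely many questions, so its weight has a positive limit, a contradiction. ∎

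The next lemma controls the chance that a question discards the target. For a finite set $G'$, let
$$J(u,r,G')=\tfrac1r\,\mu\{x:h_{u+rg}(x)\ne h_u(x)\text{ for all }g\in G'\}.$$

**Lemma 8.** *If $G'\subset3\mathbb B^d$ is finite and $0\in\operatorname{conv}G'$, then*
$$\int_{[-2,2]^d}\int_0^1J(u,r,G')\,\frac{dr}r\,du\le6Cd\,4^d .$$

*Proof.* By Carathéodory's theorem, the origin is reached from points of $G'$ in at most $d$ steps, each of which picks a point on the segment between two earlier points. If all of $G'$ receives one label and the origin receives the other, then at some step the new point differs from both endpoints.

Consider a step with endpoints $w$ and $w+v$, and new point $w+av$, where $0<a<1$. The mass of the corresponding event is half the excess in the triangle inequality for the three classifiers. Define
$$\ell(t)=\frac1t\int_{[-2,2]^d}\mathcal L(h_u,h_{u+tv})\,du,\qquad\text{so that}\quad0\le\ell\le6C4^d.$$
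By periodicity, the integral over $u$ of the excess divided by $r$ equals
$$a\,\ell(ar)+(1-a)\,\ell((1-a)r)-\ell(r).$$
For every $\varepsilon>0$, a change of variables gives $\int_\varepsilon^1(\ell(ar)-\ell(r))\,\frac{dr}r\le\ln(1/a)\sup\ell$, and similarly for $1-a$. The step therefore contributes at most
$$\Big(a\ln\frac1a+(1-a)\ln\frac1{1-a}\Big)\sup\ell\le\sup\ell .$$
Summing over the steps proves the lemma. ∎

**The learner.** Draw $\vartheta$ uniformly from $[0,1]$ and, independently, $Y$ uniformly from $[0,\xi)^d$. For $k\ge0$, let $r_k=K^{-k-\vartheta}$ and $\Gamma_k=r_k(\xi\mathbb Z^d+Y)$.

A volume argument shows that the realization is $(s,1/8)$-star-free at all scales when $s>(1+32C)^d$. By Theorem 1, the first $\beta n/2$ labels locate the target $u^*$ to a distance tending to zero, with probability tending to one. Rounding to a grid then gives $z_{k_0}\in\Gamma_{k_0}$ with $|z_{k_0}-u^*|\le r_{k_0}$, for a deterministic $k_0=k_0(n)\to\infty$.

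At each stage $k\ge k_0$, the learner runs a plan of maximal weight at location $z_k$ and scale $r_k$. It picks an undiscarded point of $z_k+r_k\mathbb B^d$ and rounds it to the nearest $z_{k+1}\in\Gamma_{k+1}$. It stops if the weight is zero or no point remains. If the target was not discarded, then
$$|z_{k+1}-u^*|\le\frac{r_k}{2K}+\frac{\xi\sqrt d}2\,r_{k+1}\le r_{k+1}.$$
The learner performs $\lfloor(1-\beta/2)n/(dq)\rfloor$ stages and outputs the classifier at its last location.

**Its failure probability.** Let $J_k(u)$ be the sum of $J(u,r_k,G')$ over all subsets $G'$ of $((\Gamma_k-u)/r_k)\cap3\mathbb B^d$ whose convex hull contains the origin. The number of such subsets is bounded. For fixed $u$ and $\vartheta$, the set $(\Gamma_k-u)/r_k$ has the law of $\xi\mathbb Z^d+Y$. Moreover, $\sum_k\mathbb Ef(r_k)=\frac1{\ln K}\int_0^1f(r)\frac{dr}r$ for every $f\ge0$. Lemma 8 and Fubini's theorem therefore give
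$$\sum_k\mathbb E\,J_k(u^*)<\infty\qquad\text{for almost every }u^*.$$

Fix a regular $u^*$ with this property, and take $p$ from Lemma 7. Let $n$ be large, and condition on the grids. A question discards the target only if the target lies in the convex hull of one side and disagrees with all of that side on the requested point. As long as no failure has occurred, each question of stage $k$ does so with probability at most $J_k(u^*)/p$. The total failure probability is thus at most
$$o(1)+\frac{dq}p\sum_{k\ge k_0}\mathbb E\,J_k(u^*)\longrightarrow0 .$$

**Its accuracy.** Choose $K$ so large that $\log_2K\ge(1-\beta/2)q$. If no failure occurs, the final error is $O\big(2^{-(1-\beta/2)^2n/d}\big)$. This is at most $2^{-(1-\beta)n/d}$ for large $n$.

**The converse.** Let $\epsilon=2^{-(1+\beta)n/d}$. For a fixed stream and fixed coins, a learner has at most $2^n$ outputs. Each has error at most $\epsilon$ only for a set of targets of diameter $O(\epsilon)$. The integral of the success probability over all targets is therefore $O(2^n\epsilon^d)=O(2^{-\beta n})$. This is summable in $n$, so the success probability tends to zero for almost every target. ∎
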